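# Learning Polynomial Surfaces Without General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vapnik-Chervonenkis dimension tells us how many examples are needed to learn a polynomial separating surface under the worst distribution. We determine how well such a surface can be learned under a *given* distribution, which may be discrete, Boolean, or concentrated on algebraic varieties. Define the effective dimension at sample size $s$ as the minimum, over sets $Y$, of the VC dimension on $Y$ plus the expected number of examples outside $Y$. We show that the best achievable error is, within constant factors, the effective dimension divided by $s$, apart from an unavoidable correction for points of probability greater than about $1/s$. For the uniform distribution on an arbitrary finite set, including the Boolean cube, we obtain the order of the error at every sample size. We then show that, on every finite set, the optimal mistake bound is within a constant factor of the logarithm of the number of realisable classifications. None of the constants depends on the dimension, the degree or the data.

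## 1 Introduction

A polynomial $p$ in $n$ real variables classifies a point $x$ as positive when $p(x)>0$ and as negative otherwise. The classifiers obtained from polynomials of degree at most $m$ form a class $P(n,m)$, and their restrictions to $\{0,1\}^n$ form a class $T(n,m)$. Anthony [1] bounded $|T(n,m)|$, computed the VC dimensions of both classes, and deduced bounds on the sample size needed for generalisation. The counting questions have since been taken much further [2, 3, 6], and the order of the worst-case sample size is known [11].

The worst-case lower bound uses a specially constructed distribution on a shattered set [16], and says nothing about any other source of data. For a fixed distribution, the general upper and lower bounds of Benedek and Itai [10] differ by a factor of about $1/\epsilon$ at accuracy $\epsilon$. Sharp lower bounds for hyperplanes were proved by Long [22] for the uniform distribution on a sphere and by Balcan and Long [4] for nearly log-concave distributions; see also [5]. These proofs compare the probability that two hyperplanes disagree with the angle between them. No such comparison holds in general, and the data may also be very far from general position: one surface of degree $m$ can contain all but a fraction $2^{-m}$ of the cube without containing the rest.

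Here we treat arbitrary distributions. Let $d(Y)$ be the VC dimension of $P(n,m)$ on $Y$, and put
$$d_\mu(s)=\min_Y\ \{d(Y)+s\,\mu(\mathbf R^n\setminus Y)\}.$$
Let $R_\mu(s)$ be the least expected error that can be guaranteed from $s$ examples by an algorithm which knows $\mu$. We prove that, for an absolute constant $c>0$,
$$\frac{c\,d_\mu(s)-d(A)}{s}\le R_\mu(s)\le\frac{d_\mu(s)}{s},$$
where $A$ is the set of points of probability greater than $c/s$. The upper bound follows from a classical argument; our contribution is the lower bound. For the uniform distribution on any set of $N\ge2$ points, we show that $R_\mu(s)$ has order
$$\frac{d_\mu(s)}{\min(s,N)}\left(1-\frac1N\right)^s$$
for all $s$. Finally, we show that Littlestone's halving bound [21] on the number of mistakes in on-line learning is optimal, within an absolute factor, on every finite set. Maass and Turán [23] proved this for hyperplanes on cubes and grids. To our knowledge, the three general statements are new even for $m=1$.

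The proof has two parts. Section 3 shows that many tuples of points span subspaces of small probability. This replaces general position, and it builds on the quantitative Sylvester-Gallai theorems of [7, 15]. Section 4 uses these tuples to produce a family of classifiers whose Chow vectors fill a large volume, and shows that one hypothesis can approximate only a small part of that volume. As in [22], the lower bound comes from comparing the size of the family with the number of ways in which it can label a sample.

## 2 Definitions and Notation

Fix $n,m\ge1$. We identify $x\in\mathbf R^n$ with its *extended vector*, the list of its monomials of degree at most $m$. This lies in $V=\mathbf R^D$, where $D=\binom{n+m}{m}$. A Borel probability measure $\mu$ on $\mathbf R^n$ thus becomes a measure on $V$. No extended vector is zero, and no two are parallel.

The members of $P(n,m)$ are the functions $f_w$, for $w\in V$, where $f_w(x)=1$ if and only if $\langle w,x\rangle>0$. By slightly lowering the constant term, we see that a realisable classification of a finite set is realised, with strict inequalities, by a non-empty open set of vectors $w$.

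By Dudley's theorem [1, Theorem 6], $d(Y)$ is the dimension of the span of $Y$. Hence the *effective dimension* is
$$d_\mu(s)=\min_L\ \{\dim L+s\,\mu(V\setminus L)\},$$
taken over subspaces $L$. Such extrema are attained, since $\mu(L)$ is upper semicontinuous on the compact set of subspaces of a given dimension. For integers $s\ge1$ we have $1\le d_\mu(s)\le\min(s,D)$, and $d_\mu(s)/s$ is non-increasing. The expected dimension of the span of $s$ random points is at most $d_\mu(s)$.

A *learning algorithm* receives $s$ independent points drawn from $\mu$, labelled by a target $f\in P(n,m)$, and returns a hypothesis $h$, whose *error* is $\mu(h\ne f)$. The algorithm is assumed measurable. It may be randomised and may depend on $\mu$, and $h$ need not lie in $P(n,m)$. We define $R_\mu(s)$ as the infimum over algorithms of the supremum over targets of the expected error.

We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. We put $t_+=\max(t,0)$ and use $\preceq$ for the positive semidefinite order. The following form of the function-counting theorem [13] is standard.

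**Lemma 1** *Let $(a_j,b_j)\in\mathbf R^r\times\mathbf R$ for $1\le j\le t$, and let $\mathcal I$ be the family of index sets on which the $a_j$ are linearly independent. As $y$ varies, the signs of the numbers $\langle y,a_j\rangle-b_j$ form at most $\sum_{I\in\mathcal I}2^{|I|}$ vectors in $\{+,0,-\}^t$. At most $|\mathcal I|$ of these have no zero entry.*

**Proof:** Use induction on $t$, the case $a_t=0$ being immediate. A sign vector of the first $t-1$ pairs has just one extension, unless it occurs on the hyperplane $\langle y,a_t\rangle=b_t$. In that case it has at most three, of which at most two end in a non-zero sign. The independent sets of the system restricted to that hyperplane are the sets $I$ with $I\cup\{t\}\in\mathcal I$. Both bounds follow. $\square$

## 3 Spans of Random Points

In this section and the next, we fix $\mu$, $s$, a number $\alpha>0$ and a subspace $L_0$ such that
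$$\dim L_0\le d_\mu(s)/2,\qquad \mu(\{x\})\le\alpha\ \text{ for all }x\notin L_0. \tag{1}$$

We first need a version of the isotropic position of Barthe [8] and Forster [17].

**Lemma 2** *Let $\tau$ be a finite measure on the non-zero vectors of a finite-dimensional real space, and let $\Lambda>0$. Suppose $\tau(U)\le\Lambda\dim U$ for every subspace $U$. Then, for some inner product, the unit vectors $u=x/|x|$ satisfy $\int uu^T\,d\tau\preceq2\Lambda I$.*

**Proof:** Start with any inner product and normalise, so that $\tau$ lives on the unit sphere. There is $\eta\in(0,1)$ such that the $\eta$-neighbourhood of every subspace $U$ has measure at most $\frac32\Lambda\dim U$; otherwise a limit of subspaces would violate the hypothesis. For positive definite $\Sigma$, with eigenvalues $\lambda_j$, put
$$g(\Sigma)=\int\ln(x^T\Sigma x)\,d\tau-2\Lambda\ln\det\Sigma+\operatorname{tr}\Sigma .$$
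If $x^T\Sigma x<\eta^2e^{-t}$, then $x$ is within $\eta$ of the span of the eigenvectors with $\lambda_j<e^{-t}$. Integrating over $t>0$ gives
$$\int\ln(x^T\Sigma x/\eta^2)\,d\tau\ge-\tfrac32\Lambda\sum_j(-\ln\lambda_j)_+ .$$
So $g\to\infty$ if any eigenvalue tends to $0$ or $\infty$, and $g$ has a minimum. There its gradient vanishes, which says that $\int uu^T\,d\tau=2\Lambda I-\Sigma$ for $u=\Sigma^{1/2}x/|\Sigma^{1/2}x|$. $\square$

Some subspaces may carry much more probability per dimension than others. We even this out by a dyadic version of the principal partition of a matroid.

**Lemma 3** *There are subspaces $L_0\subset L_1\subset\dots\subset L_q=V$ and numbers $0=\ell_0<\ell_1<\dots<\ell_q\le s$, with $\ell_i\ge2\ell_{i-1}$, for which the following holds. Let $\ell(x)=\ell_i$, where $i$ is least with $x\in L_i$, and put $d\nu=\ell\,d\mu$ and $K=\nu(V)$. Then $K\ge d_\mu(s)/4$, $q\le2K+1$, and*
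$$\nu(U\setminus L_{i-1})\le\dim(U/L_{i-1})\quad\text{whenever }L_{i-1}\subseteq U\subseteq L_i. \tag{2}$$

**Proof:** Begin with $q=\lfloor\log_2s\rfloor+1$ and $\ell_i=2^{i-1}$ for $i\geq 1$. For $1\le i<q$, let $L_i$ maximise $2^i\mu(L)-\dim L$ among subspaces containing $L_{i-1}$, and let $L_q=V$. Then (2) is trivial for $i=1$, and follows from the choice of $L_{i-1}$ for $i>1$.

For $i<q$, comparing $L_i$ with $L_{i-1}$ gives $\nu(L_i\setminus L_{i-1})\ge\frac12\dim(L_i/L_{i-1})$. Since $\ell_q>s/2$,
$$2K\ge\dim L_{q-1}-\dim L_0+s\,\mu(V\setminus L_{q-1})\ge d_\mu(s)/2 .$$
Now discard the indices with $L_i=L_{i-1}$. At most $2K+1$ remain. $\square$

We call $L_i\setminus L_{i-1}$ the $i$th *layer*. Apply Lemma 2 to each quotient $L_i/L_{i-1}$, and form the orthogonal sum of these quotients. A point $x$ of the $i$th layer gives a unit vector $u(x)$ in the $i$th summand, and
$$\int uu^T\,d\nu\preceq2I. \tag{3}$$

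We shall choose points one at a time, keeping the probability of their span $F$ small. The danger is that many points become parallel modulo $F$, so that choosing one of them brings in the rest. To control this we carry along a larger subspace $G$, which absorbs any concentration of the measure.

For $G\supseteq L_0$, let the *level* of $x$ be the least $i$ with $x\in G+L_i$, and put $\ell_G(x)=\ell_i$. Call $x$ *live* if $\ell_G(x)=\ell(x)>0$. The points of the $i$th layer which are not live lie in $L_{i-1}+(G\cap L_i)$. Summing (2) over the layers gives
$$\nu(\text{not live})\le\dim(G/L_0). \tag{4}$$
Define
$$\operatorname{cost}(G)=\int\ell_G\,d\mu+16\dim(G/L_0),$$
and call $G$ *saturated* if no subspace containing it has smaller cost. Every $G$ lies in a saturated subspace of no greater cost.

Put $\theta=16\alpha$, and let $F$ be a subspace of $G$. The *class* of a point $x\notin F$ is $[x]=(F+\mathbf Rx)\setminus F$. Call $x$ *clean* if it is live and $\mu[x]\le\theta$. For $x,y$ in different classes, put
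$$\pi(x,y)=(F+\mathbf Rx+\mathbf Ry)\setminus F,\qquad\pi^\circ(x,y)=\pi(x,y)\setminus([x]\cup[y]).$$
Thus $\pi^\circ(x,y)$ is what the class of $y$ gains when $x$ is added to $F$. For clean $x$, let
$$\Gamma(x)=\int_{y\text{ clean},\ y\notin[x]}\min\left(1,\frac{\mu(\pi^\circ(x,y))}{\theta}\right)d\nu(y).$$

The next result is a weighted Sylvester-Gallai inequality. The idea of bounding dependent triples by inner products in isotropic position appears in [14].

**Lemma 4** *If $G$ is saturated, then $\int_{\mathrm{clean}}\Gamma\,d\nu\le2304K$.*

**Proof:** Suppose $G+L_{i-1}\subseteq U\subseteq G+L_i$, and let $k=\dim U-\dim(G+L_{i-1})$. By adding $k$ vectors to $G$ we can lower the level of every point of $U\setminus(G+L_{i-1})$, which at least halves $\ell_G$ there. Saturation therefore gives
$$\ell_i\,\mu\big(U\setminus(G+L_{i-1})\big)\le32k.$$
Apply Lemma 2 to each quotient $(G+L_i)/(G+L_{i-1})$. We obtain unit vectors $v(x)$, for $x\notin G$, in the orthogonal sum of these quotients, with $\int\ell_Gvv^T\,d\mu\preceq64I$. Put $v=0$ on $G$, and let
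$$\kappa(x,y)=\ell_G(x)\ell_G(y)\langle v(x),v(y)\rangle^2 .$$
Since $\int\ell_G\,d\mu\le K$, we have $\iint\kappa\,d\mu\,d\mu\le64K$.

Call $(x,y,z)$ *collinear* if $z\in\pi^\circ(x,y)$. This relation is symmetric, and any two points of the triple determine the same set $\pi$. We claim that a collinear triple satisfies
$$\ell_G(x)\ell_G(y)\le4\big(\kappa(x,y)+\kappa(y,z)+\kappa(z,x)\big). \tag{5}$$
Let $i$ be the highest of the three levels; we may assume $i\ge1$. Each point is a combination of the other two modulo $F$, so at least two have level $i$. If exactly two do, their vectors $v$ are parallel. If all three do, their vectors $v$ lie in a plane, and two of them have inner product at least $1/2$ in absolute value. Either way some pair has $\kappa\ge\ell_i^2/4$, which proves (5).

Obtain $\tilde\mu\le\mu$ by scaling down each class of measure greater than $\theta$ to have measure $\theta$. This does not affect clean points. As $\tilde\mu(\pi)\le\tilde\mu(\pi^\circ)+2\theta$,
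$$\min\left(1,\frac{\mu(\pi^\circ)}\theta\right)=\min\left(1,\frac{\tilde\mu(\pi^\circ)}\theta\right)\le\frac{3\tilde\mu(\pi^\circ)}{\max(\theta,\tilde\mu(\pi))}.$$
Using (5) and symmetry, and then integrating out $z$, we find
$$\int_{\mathrm{clean}}\Gamma\,d\nu\le3\iiint_{\mathrm{collinear}}\frac{\ell_G(x)\ell_G(y)}{\max(\theta,\tilde\mu(\pi))}\,d\tilde\mu^3\le36\iint\kappa\,d\tilde\mu\,d\tilde\mu\le2304K.\qquad\square$$

From now on, $r=\lceil K/10^5\rceil$. Since $K\ge1/4$, we have $r/4\le K\le10^5r$.

**Theorem 5** *Let $\mathcal G$ be the set of tuples $(x_1,\dots,x_r)$ whose span has $\mu$-measure at most $16\alpha r$, and for which $u(x_1),\dots,u(x_r)$ span a parallelepiped of $r$-dimensional volume at least $2^{-r}$. Then $\nu^r(\mathcal G)\ge(K/2)^r$.*

**Proof:** Put
$$\Phi(F,G)=\int_{\mathrm{live}}\min(1,\mu[y]/\theta)\,d\nu(y).$$
Call a tuple $(x_1,\dots,x_j)$, with span $F$, *admissible* if $\mu(F)\le j\theta$, its vectors $u$ span volume at least $2^{-j}$, and some saturated $G\supseteq F+L_0$ satisfies
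$$\operatorname{cost}(G)\le K+16j,\qquad\Phi(F,G)\le K/16+20000j .$$
The empty tuple is admissible, since $\operatorname{cost}(L_0)=K$ and $\alpha/\theta=1/16$.

Take an admissible tuple with $j<r$, and a corresponding $G$. Exclude the following points $x$.

- Those which are not live. By (4), they have $\nu$-measure at most $K/16+j$.
- Those which are live but not clean. They have measure at most $\Phi(F,G)$.
- Clean points with $\Gamma(x)>20000$. By Lemma 4, they have measure at most $K/8$.
- Those for which $u(x)$ is at distance less than $1/2$ from the span of $u(x_1),\dots,u(x_j)$. By (3), they have measure at most $3j$.

As $j<K/10^5$, the total excluded is at most $K/4+20004j\le K/2$.

Let $x$ be any remaining point. Put $F'=F+\mathbf Rx$, and take a saturated $G'\supseteq G+\mathbf Rx$ with $\operatorname{cost}(G')\le\operatorname{cost}(G)+16$. Then $\mu(F')\le\mu(F)+\theta$, and the volume is at worst halved. A point which is live for $G'$ is live for $G$ and lies outside $[x]$. Its contribution to $\Phi$ can increase only if it was clean, so $\Phi(F',G')\le\Phi(F,G)+\Gamma(x)$. The extended tuple is therefore admissible.

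Admissible $r$-tuples belong to the Borel set $\mathcal G$. By downward induction on $j$ and Fubini's theorem, the section of $\mathcal G$ over any admissible $j$-tuple has measure at least $(K/2)^{r-j}$. Take $j=0$. $\square$

## 4 The Volume of Chow Vectors

Let $Q:V\to\mathbf R^r$ be linear and let $w_0\in V$. We consider the weight vectors $w_0+Q^Ty$, for $y\in\mathbf R^r$. Define $(a(x),b(x))$ to be $(Qx,-\langle w_0,x\rangle)$, divided by $|Qx|$ when $Qx\ne0$. Then $|a(x)|\in\{0,1\}$, and
$$\sigma_y(x):=\operatorname{sgn}\langle w_0+Q^Ty,x\rangle=\operatorname{sgn}\big(\langle y,a(x)\rangle-b(x)\big)\in\{+,0,-\}.$$

The function
$$\psi(y)=\int\big[(\langle y,a\rangle-b)_+-(-b)_+\big]\,d\mu$$
is convex and 1-Lipschitz. If $\mu(\sigma_y=0)=0$, its gradient at $y$ is $\int_{\sigma_y=+}a\,d\mu$, a weighted version of the parameters of Chow [12]. In general we call any subgradient $z\in\partial\psi(y)$ a *Chow vector* of $y$.

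We use three standard facts about finite convex functions on $\mathbf R^r$ [19, Chapter 1].

- Almost every subgradient $z$ belongs to just one $y$. This $y=y(z)$ is a measurable function of $z$, being the gradient of the conjugate function.
- The map $B\mapsto\operatorname{vol}\partial\psi(B)$ is a Borel measure.
- Locally uniform convergence of the functions implies convergence of these measures against continuous functions of compact support.

We ignore the exceptional $z$, and write $\sigma^z$ for $\sigma_{y(z)}$. For $\mathbf x=(x_1,\dots,x_r)$, put $\Delta(\mathbf x)=|\det(a(x_1),\dots,a(x_r))|$. When $\Delta(\mathbf x)\ne0$, let $y_{\mathbf x}$ be the unique $y$ for which $\sigma_y$ vanishes at $x_1,\dots,x_r$.

**Lemma 6** *For every Borel set $B$,*
$$\operatorname{vol}\partial\psi(B)=\frac1{r!}\int_{y_{\mathbf x}\in B}\Delta(\mathbf x)\,d\mu^r .$$

**Proof:** If $\mu$ has finite support, then $\psi$ is piecewise linear, and $\partial\psi(y)$ is a translate of the sum of the segments $[0,\mu(\{x\})a(x)]$ over the points with $\sigma_y(x)=0$. The claim is then the usual formula for the volume of a zonotope, as the sum of the absolute determinants of its generators.

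In general, apply this to the empirical measures of an infinite random sample. Almost surely their functions $\psi$ converge on a dense set, and hence locally uniformly. For continuous $g$ of compact support, the empirical averages of the bounded function $\Delta(\mathbf x)g(y_{\mathbf x})$ converge to its expectation. So the identity passes to the limit. $\square$

The next lemma says that a family of classifiers which are all close to one hypothesis has small Chow volume, unless it labels a sample in many ways. Following the entropy of successive labels is an idea from [20].

**Lemma 7** *Let $Z'$ be a measurable set of Chow vectors, let $t\ge1$, and let $0<\epsilon\le r/t$. Suppose there is a $\{+,-\}$-valued function $h$ with $\mu(\sigma^z\ne h)\le\epsilon$ for all $z\in Z'$. Let $\mathcal N$ be the number of sign vectors given by these $\sigma^z$ on $t$ random points. Then*
$$\operatorname{vol}Z'\le\left(\frac{100\epsilon}{rt}\right)^{r/2}\mathbf E\,\mathcal N .$$

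**Proof:** Assume $\operatorname{vol}Z'>0$. Let $z$ be uniform on a subset $W\subseteq Z'$ of positive volume, and let $H_W(x)$ be the entropy of $\sigma^z(x)$, in natural units. We first show that
$$\frac{r\,(\operatorname{vol}W)^{1/r}}{\sqrt{2\pi e}}\le\epsilon+\Big(2\epsilon\int H_W\,d\mu\Big)^{1/2}. \tag{6}$$

Talagrand's inequality [24] states that a random vector can be coupled with a standard Gaussian vector $\gamma$ so that their mean squared distance is at most twice its relative entropy with respect to $\gamma$. Apply this to $\lambda z$, with $\lambda>0$ chosen so that $\operatorname{vol}(\lambda W)=(2\pi e)^{r/2}$. It gives $\mathbf E|\lambda z-\gamma|^2\le\mathbf E|\lambda z|^2-r$. Hence $\mathbf E\langle z,\gamma\rangle\ge r/\lambda$, which is the left side of (6).

Since $z$ is a subgradient, $\langle z,\gamma\rangle$ is at most the derivative of $\psi$ at $y(z)$ in direction $\gamma$. This derivative is $\int\omega\,d\mu$, where, with $\xi=\langle\gamma,a(x)\rangle$, the value $\omega(x)$ is $\xi$, $\xi_+$ or $0$ according as $\sigma^z(x)$ is $+$, $0$ or $-$.

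Fix $x$, so that $\xi$ is standard normal or zero. Let $E$ be the event $\sigma^z(x)\ne h(x)$, and let $p=p(x)$ be its probability. If $h(x)=-$ then $\omega\le\xi_+1_E$, and if $h(x)=+$ then $\omega-\xi\le(-\xi)_+1_E$. For $p>1/2$, it follows that $\mathbf E\omega\le1/\sqrt{2\pi}<p$.

For $p\le1/2$, we use the fact that $\mathbf E(\xi1_{E'})\le p'\sqrt{2\ln(1/p')}$ for any event $E'$ of probability $p'$. This follows from Jensen's inequality and the Gaussian moment generating function. The bound is increasing for $p'\le1/2$, so
$$\mathbf E\omega\le p\sqrt{2\ln(1/p)}\le\sqrt{2pH_W(x)}.$$
In both cases $\mathbf E\omega\le p+\sqrt{2pH_W(x)}$. As $\int p\,d\mu\le\epsilon$, the Cauchy-Schwarz inequality gives (6).

Now let $z$ be uniform on $Z'$, and reveal its signs at independent random points $x_1,\dots,x_t$. After $j$ steps, $z$ is conditionally uniform on the set $W_j$ of vectors in $Z'$ having the revealed signs. Put
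$$v_j=\exp\big(r^{-1}\,\mathbf E\ln\operatorname{vol}W_j\big),\qquad I_j=\mathbf E\int H_{W_j}\,d\mu=r\ln(v_j/v_{j+1}).$$
Averaging (6), with Jensen's inequality on both sides, gives $rv_j/\sqrt{2\pi e}\le\epsilon+\sqrt{2\epsilon I_j}$.

If $v_t\ge10\epsilon/r$, then the same holds for every $v_j$, and so $2\epsilon I_j\ge r^2v_j^2/50$. Therefore
$$v_{j+1}^{-2}\ge v_j^{-2}(1+2I_j/r)\ge v_j^{-2}+\frac r{50\epsilon},$$
and $v_t^2\le50\epsilon/(rt)$. Otherwise $v_t^2\le100\epsilon^2/r^2\le100\epsilon/(rt)$.

Finally, $\ln\operatorname{vol}Z'-r\ln v_t$ is the entropy of the $t$ signs given the points, which is at most $\ln\mathbf E\,\mathcal N$. $\square$

We now choose $Q$ so that the volume and the number of sign vectors match. This requires $Q$ to respect the layers.

**Proposition 8** *There is an absolute constant $C_1\ge1$ with the following property. Given a non-empty open set $O\subseteq V$, we can choose $w_0\in O$, and $Q$ vanishing on $L_0$, so that the set*
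$$Z=\partial\psi\big(\{y:\mu(\sigma_y=0)\le16\alpha r\}\big)$$
*has positive volume and, for every $t\ge s$, the expected number of sign vectors given by all the $\sigma_y$ on $2t$ random points is at most $(C_1t)^r\operatorname{vol}Z$.*

**Proof:** Sort the tuples in $\mathcal G$ by the numbers $r_1,\dots,r_q$ of their points in each layer. There are at most $2^{r+q-1}\le2^{r+2K}$ possibilities, so one of them is shared by a set $\mathcal G'$ with
$$\nu^r(\mathcal G')\ge4^{-K}(K/4)^r .$$

Let $g_i:L_i/L_{i-1}\to\mathbf R^{r_i}$ be independent standard Gaussian matrices. For $\mathbf x\in\mathcal G'$, send each of its points $x$ in layer $i$ to $g_iu(x)/|g_iu(x)|$, placed in the $i$th summand of $\mathbf R^r=\bigoplus\mathbf R^{r_i}$. Let $\Delta_\infty(\mathbf x)$ be the absolute determinant of these $r$ vectors.

The map $g_i$ multiplies the squared volume of $r_i$ independent vectors by a variable distributed as a product $\chi_1^2\cdots\chi_{r_i}^2$. We have $\mathbf E\ln\chi_k^2\ge\ln k-2$ and $\mathbf E\ln|g_iu(x)|^2\le\ln r_i$. Hence
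$$\mathbf E\ln\Delta_\infty^2\ge-r\ln4+\sum_i\big(\ln r_i!-2r_i-r_i\ln r_i\big)\ge-r(\ln4+3),$$
and so $\mathbf E\Delta_\infty>9^{-r}$. Fix the $g_i$ so that $\int_{\mathcal G'}\Delta_\infty\,d\nu^r>9^{-r}\nu^r(\mathcal G')$.

Regard $g_i$ as a map on $L_i$ vanishing on $L_{i-1}$, and extend it linearly to $V$. Put $Q=(\lambda g_1,\lambda^2g_2,\dots,\lambda^qg_q)$. As $\lambda\to\infty$, we have $\Delta\to\Delta_\infty$ almost everywhere on $\mathcal G'$. By bounded convergence we may fix $\lambda$ so that $\int_{\mathcal G'}\Delta\,d\nu^r\ge9^{-r}\nu^r(\mathcal G')$.

We next choose $w_0$. Suppose $\Delta(\mathbf x)\ne0$ and $x$ is outside the span of $\mathbf x$. Then $x$ is the sum of a vector in that span and a non-zero vector $x'\in\ker Q$, and
$$\langle w_0+Q^Ty_{\mathbf x},x\rangle=\langle w_0,x'\rangle .$$
This is non-zero for almost every $w_0$. By Fubini's theorem there is $w_0\in O$ such that, for almost every such $\mathbf x$, the zero set of $\sigma_{y_{\mathbf x}}$ has the same measure as the span of $\mathbf x$. On $\mathcal G'$ we have $d\nu^r=\prod_i\ell_i^{r_i}\,d\mu^r$, so Lemma 6 gives
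$$\operatorname{vol}Z\ge\frac{4^{-K}(K/36)^r}{r!}\prod_i\ell_i^{-r_i}\ge4^{-K}144^{-r}\prod_i\ell_i^{-r_i}. \tag{7}$$

It remains to count sign vectors. The map $Q$ has rank at most $r_1+\dots+r_i$ on $L_i$. So a set $I$ of sample points with independent images has at most that many points in $L_i$, and none in $L_0$. The numbers $2t/\ell_i$ exceed 1 and decrease with $i$. Consequently
$$\prod_{x\in I}\frac{2t}{\ell(x)}\le\prod_i\left(\frac{2t}{\ell_i}\right)^{r_i}=:J .$$
The number of such sets $I$ is thus at most $J\prod_x(1+\ell(x)/2t)$, the product being over the whole sample. Its expectation is at most $Je^K$. By Lemma 1, the expected number of sign vectors is at most $2^rJe^K$. Comparing with (7) and using $K\le10^5r$ proves the result. $\square$

## 5 Generalisation Under a Given Distribution

Write the labels as $\beta_j\in\{1,-1\}$. The *maximum margin algorithm* returns $f_w$, where $w$ is the shortest vector with $\beta_j\langle w,x_j\rangle\ge1$ for all $j$. It makes no use of $\mu$. The following leave-one-out argument is due to Vapnik and Chervonenkis [25].

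**Lemma 9** *In any correctly labelled list $Y$, at most $d(Y)$ entries are misclassified when the maximum margin algorithm is trained on the other entries. Its expected error from $s$ examples is at most*
$$\frac{\mathbf E\,d(\{x_1,\dots,x_{s+1}\})}{s+1}\le\frac{d_\mu(s)}s .$$

**Proof:** A feasible $w$ is optimal if and only if it is a non-negative combination of vectors $\beta_jx_j$ whose constraints are tight. By Carathéodory's theorem, at most $d(Y)$ of these are needed. Deleting any other entry leaves $w$ unchanged, so that entry is classified correctly. The second statement follows by symmetry of the sample. $\square$

**Proposition 10** *There is an absolute constant $c_0\in(0,1)$ with the following property. Assume (1), and let $O\subseteq V$ be non-empty and open. There are $w_0\in O$ and a random target, always agreeing with $f_{w_0}$ on $L_0$, such that whenever $s\le t\le c_0/\alpha$, every algorithm given $t$ examples has error greater than $c_0d_\mu(s)/t$ with probability at least $1-2^{-r}\ge1/2$.*

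**Proof:** Take $Q$, $w_0$ and $Z$ from Proposition 8. Choose $z$ uniformly from $Z$, and let the target have weight vector $w_0+Q^Ty(z)$. We may assume the algorithm is deterministic. Since $d_\mu(s)\le4K\le4\cdot10^5r$, a sufficiently small absolute $c_0$ ensures that
$$\epsilon:=\frac{c_0d_\mu(s)}t+16\alpha r\le\frac r{400C_1^2t}.$$

Fix the $t$ sample points, and consider the set of $z\in Z$ for which the error is at most $c_0d_\mu(s)/t$. Divide this set according to the signs of $\sigma^z$ on the sample. On each part the algorithm returns a single hypothesis $h$, and $\mu(\sigma^z\ne h)\le\epsilon$, because the zero set of $\sigma^z$ has measure at most $16\alpha r$.

Apply Lemma 7 to each part, with $t$ fresh points. The numbers $\mathcal N$ for the different parts sum to at most the number of sign vectors on all $2t$ points. Averaging over the original sample and dividing by $\operatorname{vol}Z$, we see that the algorithm succeeds with probability at most
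$$\left(\frac{100\epsilon}{rt}\right)^{r/2}(C_1t)^r\le2^{-r}.\qquad\square$$

**Theorem 11** *There is an absolute constant $c>0$ such that, for all $n,m,s\ge1$ and every probability measure $\mu$ on $\mathbf R^n$,*
$$\frac{c\,d_\mu(s)-d(A)}s\le R_\mu(s)\le\frac{d_\mu(s)}s,$$
*where $A=\{x:\mu(\{x\})>c/s\}$. If $d(A)\le d_\mu(s)/2$, then $R_\mu(s)\ge c\,d_\mu(s)/s$.*

**Proof:** The upper bound is Lemma 9. Let $c=c_0/2$. If $d(A)>d_\mu(s)/2$, the displayed lower bound is negative. Otherwise apply Proposition 10 with $L_0$ the span of $A$, $\alpha=c/s$ and $t=s$. $\square$

When $A$ is empty, Lemma 9 shows that $R_\mu(s)$ also has the order of the expected VC dimension of the sample divided by its size. Ben-David, Lu and Pál [9] asked whether a learner gains from knowing $\mu$, and for some classes it does [18]. For polynomial surfaces with $A$ empty, the gain in worst-case expected error is at most an absolute factor.

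**Corollary 12** *Let $\mu$ be any distribution without atoms, and put $D_\epsilon=\min\{d(Y):\mu(Y)\ge1-\epsilon\}$. The least $s\ge1$ with $R_\mu(s)\le\epsilon$, where $0<\epsilon<c$, lies between $cD_{\epsilon/c}/\epsilon$ and $\lceil2D_{\epsilon/2}/\epsilon\rceil$.*

**Proof:** If $R_\mu(s)\le\epsilon$, then $d_\mu(s)\le\epsilon s/c$. A minimising set $Y$ then has $\mu(Y)\ge1-\epsilon/c$ and $d(Y)\le\epsilon s/c$. Conversely, $R_\mu(s)\le D_{\epsilon/2}/s+\epsilon/2$. $\square$

The correction $d(A)$ cannot be avoided by a better formula in the VC dimensions of subsets. Take $n=m=1$. Spread probability $1-1/s$ evenly over $0,1/M,2/M,\dots,1$, and spread the remaining $1/s$ uniformly over either $[0,1]$ or $[0,1/M]$. The VC dimensions of the subsets of a sample have the same joint law in the two cases. In the first case, once $s$ is large, every consistent algorithm has expected error at most $2/(Ms)$. In the second, the interval contains no example with probability at least $1/4$, so $R_\mu(s)\ge1/(8s)$.

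For uniform distributions, however, no range of $s$ need be left out.

**Theorem 13** *Let $\mu$ be uniform on an arbitrary set $X\subseteq\mathbf R^n$ of $N\ge2$ points. For all $m,s\ge1$,*
$$R_\mu(s)\asymp\frac{d_\mu(s)}{\min(s,N)}\left(1-\frac1N\right)^s .$$

**Proof:** For $s\le N$ the last factor lies in $[1/4,1]$. So Theorem 11 gives the upper bound for $s\le N$ and the lower bound for $s\le cN$.

Let $d=d(X)$. Each realisable classification of $X$ corresponds to a pointed, full-dimensional cone of weight vectors in the span of $X$. This cone has at least $d$ facets. No two points are parallel, so crossing a facet changes exactly one label. If two classifications differ only at $x$, and $x$ is not sampled, then any algorithm errs at $x$ for one of them. Averaging over all realisable classifications gives
$$R_\mu(s)\ge\frac d{2N}\left(1-\frac1N\right)^s .$$
Since $d\ge d_\mu(s)$, this is the required lower bound for $s>cN$.

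Finally let $s>N$, so that $d_\mu(s)=d$. The maximum margin algorithm can err only if the test point is not sampled, which has probability $(1-1/N)^s$. Condition on this event, and let $k$ be the number of distinct sample points. Given the set formed by these and the test point, the test point is uniform in it. By Lemma 9, the conditional error is at most $\mathbf E\,d/(k+1)$. Now $\mathbf Ek\ge(1-1/e)(N-1)$, and $\operatorname{Var}k\le\mathbf Ek$ because $k$ is a sum of negatively correlated indicators. Chebyshev's inequality gives $\mathbf E\,1/(k+1)\le6/\mathbf Ek$, which completes the proof. $\square$

**Corollary 14** *Let $1\le m\le n$ and $D'=\sum_{i=0}^m\binom ni$. For learning $T(n,m)$ under the uniform distribution on $\{0,1\}^n$,*
$$R_\mu(s)\asymp\frac{\min(s,D')}{\min(s,2^n)}\,(1-2^{-n})^s\qquad\text{for all }s\ge1 .$$

**Proof:** A linear change of coordinates on the span of the cube turns each point into its vector of $\pm1$-valued multilinear monomials. These vectors have squared length $D'$, and their second moment matrix is $I$. Projecting onto a subspace $L$ gives $\mu(L)\le\dim L/D'$. Hence $d_\mu(s)=\min(s,D')$. $\square$

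## 6 Mistake Bounds

In on-line learning on a finite set $X$, the points arrive in an arbitrary order, and a deterministic algorithm predicts each label before seeing it. Let $\operatorname{opt}(X)$ be the least number of mistakes that can be guaranteed for targets in $P(n,m)$. This is the Littlestone dimension of the class on $X$. Let $\Pi(X)$ be the number of realisable classifications of $X$. Littlestone [21] showed that
$$d(X)\le\operatorname{opt}(X)\le\log_2\Pi(X).$$
For general classes the upper bound can be far too large: the singletons of an $N$-set are learnable with one mistake. For polynomial surfaces it always has the right order.

**Theorem 15** *For all $n,m\ge1$ and every non-empty finite $X\subseteq\mathbf R^n$, we have $\operatorname{opt}(X)\asymp\log_2\Pi(X)$.*

**Proof:** Let $F_0$ be the span of $X$. For $j\ge1$, let $F_j$ maximise $|X\cap L|-2^j\dim L$ among subspaces $L$ of $F_{j-1}$. Put $d_j=\dim F_j$, which is eventually zero. For all $j\ge0$,
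$$|X\cap(F_j\setminus L)|\ge2^j(d_j-\dim L)\quad\text{for }L\subseteq F_j, \tag{8}$$
$$|X\cap(F_j\setminus F_{j+1})|\le2^{j+1}(d_j-d_{j+1}). \tag{9}$$
We compare both quantities in the theorem with $S=\sum_jd_j$.

Let $k(x)$ be the number of spaces $F_j$ containing $x$. An independent set $I\subseteq X$ has $\sum_{x\in I}k(x)\le S$. By Lemma 1 and (9),
$$\Pi(X)\le2^S\prod_{x\in X}\big(1+2^{-k(x)}\big)\le2^Se^{d_0},$$
so $\log_2\Pi(X)\le3S$.

For the lower bound, let $j_1$ be the largest $j$ with $d_j\ge1$. Let $j_{i+1}$ be the largest $j$ with $d_j\ge4d_{j_i}$, for as long as one exists. Then
$$S\le4\sum_i(j_i+1)d_{j_i},\qquad\sum_id_{j_i}\le\tfrac43d_0\le\tfrac43\operatorname{opt}(X). \tag{10}$$

We play against a given algorithm in phases, using only points of $F_{j_i}$ in phase $i$. Write $j=j_i$, let $\mu$ be uniform on the $N$ points of $X\cap F_j$, and put $s=\lceil N/2^j\rceil$. By (8), $s\le2N/2^j$ and $d_\mu(s)=d_j$. Let $L_0=F_{j_{i-1}}$, or $L_0=\{0\}$ in the first phase. Then (1) holds with $\alpha=1/N$. Let $O$ be a non-empty open set of weight vectors consistent with all earlier labels.

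Choose the target as in Proposition 10, and present independent random points. All points from earlier phases lie in $L_0$, so this target agrees with their labels. For $s\le t\le c_0N$, the prediction made after $t$ examples of this phase is wrong with probability at least $c_0d_j/(2t)$. Hence some target and sequence force at least
$$\tfrac12c_0\,d_j\ln(c_02^{j-1})$$
mistakes in this phase. Fix them and proceed to the next phase.

The last target is consistent with the whole sequence. Summing over phases and using the second inequality of (10), we find that $\sum_i(j_i+1)d_{j_i}$ is at most an absolute constant times $\operatorname{opt}(X)$. By the first inequality, so is $S$. $\square$

The proof shows that both quantities have the order of $S$. On the cube, the bound $\mu(L)\le\dim L/D'$ gives $d_j=D'$ when $2^j<2^n/D'$, and $d_j=0$ when $2^j>2^n/D'$. So the optimal mistake bound for $T(n,m)$ has order $D'\log(2^{n+1}/D')$, uniformly for $1\le m\le n$.

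## 7 Conclusions and Further Work

Two measures of the expressive power of polynomial surfaces also measure the difficulty of learning them on given data. The VC dimension on sets of large probability determines the order of the error, provided the points of probability above $c/s$ account for at most half of the effective dimension. This covers all distributions without atoms, and it leads to the whole learning curve for the uniform distribution on any finite set. The number of realisable classifications determines the order of the mistake bound on every finite set.

Two questions remain. When heavy atoms of unequal probability span most of the relevant space, Theorem 11 does not determine $R_\mu(s)$, and the example in Section 5 shows that an answer must use more than linear dependence. Also, our constant $c$ is extremely small and we have made no attempt to improve it. It would be interesting to find its best value, and the distributions which attain it.
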